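# A complete nonparametric characterization of causal mediation effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers who study causal mechanisms must choose an estimand before they choose an estimator. The standard choice, the mediation formula, is usually justified by untestable cross-world assumptions, and it separates only some of the causal paths when mediators affect one another. Many alternatives have therefore been proposed. We show that no alternative respects three elementary operations: discarding a part of a mediator on which nothing depends, listing a variable that depends only on the baseline covariates among those covariates, and ignoring covariates that predict only the outcome in a randomized experiment. For every causal graph, an estimand is unchanged by these operations *if and only if* it is a function of the edge g-formula, the general form of the mediation formula. No linearity, continuity or counterfactual definition is assumed. The same condition characterizes the identified functionals of the joint distribution of all path-specific potential outcomes. We also prove that two consistency properties noted by Chan, Imai, Yam and Zhang (2016) essentially force their decomposition over ordered mediators: among weighting rules, the only freedom is one constant that mixes it with its mirror image. Finally, we extend the characterization to unmeasured confounding.

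## 1. Introduction

Once a treatment is known to work, investigators want to know how it works. Causal mediation analysis divides the total effect among the pathways from the treatment to the outcome (Robins and Greenland, 1992; Pearl, 2001). Its main tool is the mediation formula (Imai, Keele and Yamamoto, 2010), whose extension to a general graph is the edge g-formula (Shpitser and Tchetgen Tchetgen, 2016). Efficient estimators of these quantities are available (Tchetgen Tchetgen and Shpitser, 2012; Chan et al., 2016; Zhou, 2022).

Whether they are the right quantities to estimate is less settled. Their usual derivation rests on cross-world independence, which no experiment can check. They also fail to separate paths that leave the treatment along the same edge. Chan et al. (2016), for example, split the effect along four paths into three parts. They note two consistency properties of this split, while acknowledging that other definitions are possible. Much of the literature consists of such definitions. Some reach the same formula from other premises (Didelez, Dawid and Geneletti, 2006; Lok, 2016; Robins, Richardson and Shpitser, 2022; Nabi and Benkeser, 2026). Others give new formulas aimed at the unseparated paths (VanderWeele, Vansteelandt and Robins, 2014; Vansteelandt and Daniel, 2017; Díaz, 2024).

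In this article, we determine all definitions that do not depend on how the variables happen to be recorded. We regard an estimand as an arbitrary function of the observed distribution and require it to be unchanged by three operations. We prove that the edge g-formula is a *maximal invariant*: two distributions with the same edge g-formula can be transformed into each other by at most $8k+4$ operations, where $k$ is the number of mediators. This derives the formula without counterfactuals. It also shows that every estimand that claims to reveal more, including any proposed in the future, must change under one of the operations.

The closest earlier results concern particular classes of estimands. Avin, Shpitser and Pearl (2005) and Shpitser (2013) determine when a given path-specific effect is identified, whereas we treat every functional of the joint distribution of the path-specific outcomes. Miles (2023) shows that randomized interventional effects can be nonzero when no individual has an indirect effect, and Levis and Bonvini (2026) show that their path-specific analogues can have the wrong sign. Ghassami (2026) proves a uniqueness result within a class of stochastic direct effects when a variable may be either a confounder or a mediator. Singal and Michailidis (2024) give axioms for path attribution in a fully specified structural model. To our knowledge, no characterization among all functions of the observed distribution has been available.

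Our proofs adapt three known devices. The first is the representation of a conditional distribution by a random response table (Balke and Pearl, 1994). The second is the fact that two distributions with bounded likelihood ratio can be generated from one noisy bit (Kairouz, Oh and Viswanath, 2015). The third is the parity construction, familiar from the one-time pad and from proofs of nonidentifiability (Shpitser and Pearl, 2006). The main new step combines two given distributions into a third that can be reduced to either of them.

Section 2 introduces the operations, proves the characterization and derives its consequence for identification. Section 3 treats decompositions over ordered mediators and unmeasured confounding. Section 4 applies the results to interventional effects and to a framing experiment, and Section 5 concludes.

## 2. The Proposed Characterization

This section first defines invariant estimands. We then reduce every study to one whose mediators are noisy copies of the treatment, and use this reduction to prove Theorem 1.

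### 2.1. The framework

Fix a directed acyclic graph $G$ on the vertices $0,1,\ldots,k+1$, where $k\ge1$ and every edge points to a larger vertex. The vertices represent a binary treatment $M_0=T$, mediators $M_1,\ldots,M_k$ and an outcome $M_{k+1}=Y$. Every mediator lies on a directed path from $T$ to $Y$, and $\mathrm{pa}(j)$ denotes the parents of $j$. The baseline covariates $X$ may affect all mediators and the outcome, and are not drawn. All variables take values in standard Borel spaces. The outcome space is fixed, but the other spaces may vary.

A *study* is a joint distribution $P$ of these variables in which $T$ is a fair coin independent of $X$, and each $M_j$, given the earlier variables, is drawn from a kernel $K_j(\cdot\mid X,M_{\mathrm{pa}(j)})$. An observational study is represented by the study with the same kernels and covariate distribution $P_X$. Thus we consider estimands that do not depend on the propensity score. The kernels of every study are required to satisfy the following condition.

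**Assumption 1** (Positivity). There are a constant $c\in(0,1]$ and probability kernels $\nu_j$ such that, for $j=1,\ldots,k$ and all arguments,
$$c\,\nu_j(\cdot\mid x)\le K_j(\cdot\mid x,m_{\mathrm{pa}(j)})\le c^{-1}\nu_j(\cdot\mid x).$$

This holds when the mediator densities are bounded above and away from zero, as in Chan et al. (2016). The constant may depend on the study, and the outcome kernel is unrestricted. We call a study *finite* if all variables take finitely many values and every cell has positive probability.

Let $\mathcal E$ be the set of edges leaving $T$. An *assignment* $a\in\{0,1\}^{\mathcal E}$ gives a treatment value to each of them, and we write $a_j$ for the value on $0\to j$. Let $K_j^a$ be $K_j$ with its treatment argument, if any, set to $a_j$. The edge g-formula is
$$Q_a(dy)=\int K^a_{k+1}(dy\mid x,m_{\mathrm{pa}(k+1)})\prod_{j=1}^kK^a_j(dm_j\mid x,m_{\mathrm{pa}(j)})\,P_X(dx).\tag{2.1}$$
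We write $Q(P)=(Q_a)_a$. With one mediator and a direct edge, these are the four distributions given by the mediation formula.

Call two measures *comparable* if each is bounded by a multiple of the other. By Assumption 1, the distributions of $(X,M_1,\ldots,M_k)$ under different assignments are comparable. Hence $Q(P)$ does not depend on the versions of the kernels. Moreover, $Q_a$ and $Q_{a'}$ are comparable unless $a$ and $a'$ differ on the direct edge $T\to Y$. An array of distributions with this property is called *admissible*.

### 2.2. Invariant estimands

An *estimand* is a function $J$ from studies to an arbitrary set. We consider three operations, each of which may be applied in either direction between two studies.

**(O1) Reduction of a mediator.** If the kernels of the children of a mediator $M_j$ depend on $m_j$ only through a measurable function $\phi(x,m_j)$, replace $M_j$ by $\phi(X,M_j)$.

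**(O2) Reclassification of a baseline variable.** If a mediator is a pair $M_j=(Z,M_j')$ and the distribution of $Z$ given $(X,M_{\mathrm{pa}(j)})$ depends only on $X$, replace $M_j$ by $M_j'$ and $X$ by $(X,Z)$.

**(O3) Omission of prognostic covariates.** If no mediator kernel depends on $x$, omit $X$, so that the outcome kernel is averaged over $P_X$.

An estimand is *invariant* if none of these operations changes it.

Operation (O1) includes changing units, passing to change scores and deleting an irrelevant questionnaire item. Operation (O2) says that a characteristic such as age has the same role whether it was recorded at baseline or at follow-up. Its condition is distributional because an estimand sees only the observed distribution. Operation (O3) says that a population effect in a randomized experiment does not depend on whether a pure predictor of the outcome was measured.

The array $Q$ is invariant. For (O1), this is a change of variables in (2.1). For (O2), the $j$th kernel factors as $L(dz\mid x)K'_j(dm'_j\mid x,z,m_{\mathrm{pa}(j)})$, and the first factor can be joined to $P_X$. For (O3), it is Fubini's theorem. Our goal is to prove that every other invariant is a function of $Q$.

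### 2.3. Reduction to noisy copies of the treatment

Bits and binary vectors are always added modulo 2. Positivity forces us to copy information with noise, and the first lemma allows us to cancel that noise exactly.

**Lemma 1.** *Let $N$ be a random element of a finite binary vector space $V$, with $\delta=\Pr(N\ne0)\le1/4$. For any probability measures $(\mu_v)_{v\in V}$, there are unique finite signed measures $(\tilde\mu_v)_{v\in V}$ such that $\mathbb E\,\tilde\mu_{v+N}=\mu_v$ for all $v$. They are linear combinations of the $\mu_v$, with coefficients determined by the distribution of $N$.*

*If $c\nu\le\mu_v\le c^{-1}\nu$ for all $v$ and $\delta\le c^2/8$, then the $\tilde\mu_v$ are probability measures and $(c/2)\nu\le\tilde\mu_v\le(2/c)\nu$.*

*Proof.* Let $\rho$ be the distribution of $N$ and $\iota$ the unit mass at zero. Since $\|\iota-\rho\|_1=2\delta\le1/2$, the series $\sigma=\sum_{l\ge0}(\iota-\rho)^{*l}$ is the convolution inverse of $\rho$. It has total mass one and satisfies $\|\sigma-\iota\|_1\le4\delta$. The unique solution is $\tilde\mu_v=\sum_w\sigma(w)\mu_{v+w}$. Under the additional conditions, $|\tilde\mu_v-\mu_v|\le4\delta c^{-1}\nu\le(c/2)\nu$. ∎

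Let $\Pi_j$ be the set of directed paths from $0$ to $j$, with $\Pi_0$ consisting of the trivial path. Put $V_j=\{0,1\}^{\Pi_j}$ and $n=\sum_{j=1}^k|V_j|$. For $j\ge1$, removing the last edge of a path identifies $V_j$ with $\prod_{i\in\mathrm{pa}(j)}V_i$.

For $0<\varepsilon<1/2$, the *relay study* $R_\varepsilon(h)$ has no covariates, and its mediators are
$$B_j=B_{\mathrm{pa}(j)}+N_j\in V_j,\qquad j=1,\ldots,k,\tag{2.2}$$
where $B_0=T$ and all coordinates of the $N_j$ are independent Bernoulli$(\varepsilon)$. The outcome is drawn from a kernel $h(T,B)$, where $B$ collects the $B_i$ over the mediator parents of $Y$. Thus $B$ takes values in the space $V$ with one bit for each indirect path from $T$ to $Y$. If $G$ has no direct edge, the treatment argument of $h$, and of the kernels derived from it, is absent throughout.

For a binary vector $z$ indexed by edges leaving $T$, let $\bar z\in V$ give each path the entry of its first edge. These vectors form a subspace $C\subset V$. Under the assignment $a$, we have $B=\bar a+\bar\eta+N$. Here $\eta$ collects the flips on the edges leaving $T$, and $N$ accumulates the later flips along each path. The vectors $\eta$ and $N$ are independent, their distributions do not involve $a$, and the probability of any flip is at most $n\varepsilon$. Consequently,
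$$Q_a=\mathbb E\,h(a_{k+1},\bar a+\bar\eta+N).\tag{2.3}$$

**Lemma 2.** *Every admissible array equals $Q(R_\varepsilon(h))$ for some $h$, provided that $\varepsilon$ is sufficiently small.*

*Proof.* For each edge from $T$ to a mediator, select one path to $Y$ that starts with it. The selected coordinates of $B$ equal the corresponding entries of $a$ plus noise. For each value $t$ of the treatment argument, the target distributions are comparable. Lemma 1 therefore supplies $h(t,\cdot)$ as a function of the selected coordinates. ∎

The next lemma shows that the three operations lead from any study to a relay study.

**Lemma 3.** *Let $P$ satisfy Assumption 1 with constant $c$, and let $0<\varepsilon\le c^2/(8n)$. Then $P$ is connected by $2k+1$ operations to a relay study $R_\varepsilon(h)$ such that, with $\kappa=(c/2)^{2n}$,*
$$h(t,b)\ge\kappa\,h(t,b')\quad\text{for all }t,b,b'.\tag{2.4}$$

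*Proof.* We construct studies $P_0=P,P_1,\ldots,P_k$. The covariates of $P_j$ are $X_j=(X,U_1,\ldots,U_j)$, where $U_i=(U_i(v))_{v\in V_i}$ is a table of values of $M_i$. Its first $j$ mediators are $B_1,\ldots,B_j$, generated by (2.2). Its remaining mediators and its outcome have their original kernels, with $U_i(B_i)$ substituted for $m_i$ whenever $1\le i\le j$.

Suppose that $P_{j-1}$ has been constructed. Given $X_{j-1}$, the kernel of $M_j$ is a family $\mu_v$ indexed by $v=B_{\mathrm{pa}(j)}\in V_j$. It lies between $c\nu_j(\cdot\mid X)$ and $c^{-1}\nu_j(\cdot\mid X)$. Apply Lemma 1 with the noise $N_j$. This gives probability measures $\tilde\mu_v$ that depend measurably on $X_{j-1}$.

Define $P_j^*$ by replacing the $j$th mediator of $P_{j-1}$ with a pair $(U_j,B_j)$. Given the earlier variables, the entries $U_j(v)$ are drawn independently from $\tilde\mu_v$, and $B_j$ is drawn independently from (2.2). The children of $j$ use $U_j(B_j)$ in place of $M_j$.

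Given $X_{j-1}$ and $B_{\mathrm{pa}(j)}=v$, the variable $U_j(B_j)$ has distribution $\mathbb E\,\tilde\mu_{v+N_j}=\mu_v$. Hence (O1) takes $P_j^*$ to $P_{j-1}$. The distribution of $U_j$ depends only on the covariates, so (O2) takes $P_j^*$ to a study $P_j$ of the stated form. Both new studies obey $G$, and they satisfy Assumption 1 because $\varepsilon>0$.

In $P_k$, the covariates enter only the outcome kernel. Operation (O3) therefore gives $R_\varepsilon(h)$, where
$$h(t,b)=\mathbb E\,K_{k+1}\big(\cdot\mid X,t,(U_i(b_i))_{i\in\mathrm{pa}(k+1)\setminus\{0\}}\big).$$
Given $X$, the joint distribution of the $n$ table entries lies between $(c/2)^n$ and $(2/c)^n$ times the product measure $\bigotimes_i\nu_i(\cdot\mid X)^{\otimes V_i}$. Under that product measure, the distribution of $(U_i(b_i))_i$ does not depend on $b$. This proves (2.4). ∎

### 2.4. The maximal invariant

The kernel $h$ is indexed by one bit per path, whereas $Q$ is indexed by one bit per edge leaving $T$. Many kernels therefore give the same $Q$, and we must connect them. We do this by splitting the treatment into two streams of bits. Their sum carries the treatment, but either stream alone is independent of it and can be reclassified as a baseline variable.

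**Lemma 4.** *Suppose that $h_1$ and $h_2$ satisfy (2.4), that $0<\varepsilon\le\kappa^2/(16n)$, and that $Q(R_\varepsilon(h_1))=Q(R_\varepsilon(h_2))$. Then the two relay studies are connected by $4k+2$ operations.*

*Proof.* We first construct an outcome kernel. Put $H_l(t,b)=\mathbb E\,h_l(t,b+N)$ for $l=1,2$. By (2.3), $\mathbb E\,H_1(t,z+\bar\eta)=\mathbb E\,H_2(t,z+\bar\eta)$ for all $z\in C$. Uniqueness in Lemma 1, applied on $C$, gives
$$H_1(t,z)=H_2(t,z)\quad\text{for all }z\in C.\tag{2.5}$$
For $u,v\in V$, define
$$H(t;u,v)=\begin{cases}H_1(t,u+v),&u\in C,\\ H_2(t,u+v),&u\notin C.\end{cases}$$
For all $z\in C$ and $b\in V$, we then have
$$H(t;z,z+b)=H_1(t,b),\qquad H(t;z+b,z)=H_2(t,b).\tag{2.6}$$
The second identity holds by definition when $b\notin C$, and by (2.5) when $b\in C$.

By (2.4), every $H(t;u,v)$ lies between $\kappa$ and $\kappa^{-1}$ times the measure $H_1(t,0)=H_2(t,0)$. Let $N'$ be an independent copy of $N$. Since $\Pr\{(N,N')\ne0\}\le2n\varepsilon\le\kappa^2/8$, Lemma 1 gives probability measures $g(t;u,v)$ with
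$$\mathbb E\,g(t;u+N,v+N')=H(t;u,v).\tag{2.7}$$

We next define a study $P^\circ$ without covariates, whose $j$th mediator is a pair $(S_j,S_j')\in V_j\times V_j$. The coordinates that come from a mediator parent $i$ are copies of $(S_i,S_i')$, with each bit flipped independently with probability $\varepsilon$. If $e$ is an edge from $T$ to $j$, its coordinate is the pair
$$(\xi_e,\xi_e'),\qquad \xi_e'=\xi_e+T+\eta_e,$$
where $\xi_e$ is a fresh fair bit and $\eta_e$ is a fresh Bernoulli$(\varepsilon)$ bit. The outcome is drawn from $g(T;S,S')$, where $S,S'\in V$ are the two streams held by the mediator parents of $Y$. This study obeys $G$ and satisfies Assumption 1. Its mediator kernels are unchanged when the streams are exchanged.

Apply (O2) to $S_1,\ldots,S_k$ in this order. Each step is allowed because the conditional distribution of $S_j$ involves only earlier $S_i$, which have already become covariates. In particular, $\xi$ is now a function of the covariates, and $S=\bar\xi+N$ with $N$ independent of $\xi$.

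Next use (O1) to recode each $S_j'$, adding to every coordinate the bit $\xi_e$ of the first edge of its path. The recoded mediators satisfy (2.2), with noise independent of the covariates, and $S'=\bar\xi+B$. Operation (O3) now gives $R_\varepsilon(h')$, where
$$h'(t,b)=\mathbb E\,g(t;\bar\xi+N,\bar\xi+b).$$
By (2.7) and (2.6),
$$\mathbb E\,h'(t,b+N')=\mathbb E\,H(t;\bar\xi,\bar\xi+b)=H_1(t,b)=\mathbb E\,h_1(t,b+N').$$
Uniqueness in Lemma 1 gives $h'=h_1$. Thus $2k+1$ operations take $P^\circ$ to $R_\varepsilon(h_1)$.

Exchanging the roles of the streams takes $P^\circ$ to $R_\varepsilon(h'')$, where $h''(t,b)=\mathbb E\,g(t;\bar\xi'+b,\bar\xi'+N')$. Now
$$\mathbb E\,h''(t,b+N)=\mathbb E\,H(t;\bar\xi'+b,\bar\xi')=H_2(t,b),$$
and therefore $h''=h_2$. ∎

We can now state the main result.

**Theorem 1.** *For every graph $G$, the following statements hold.*

1. *Two studies are connected by a finite sequence of the operations (O1)–(O3) if and only if they have the same array $Q$. In that case, $8k+4$ operations suffice.*
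2. *An estimand $J$ is invariant if and only if $J=F\circ Q$ for some function $F$.*
3. *If a real-valued estimand $J$ changes by at most $\delta$ under each operation, then $\sup_P|J(P)-F(Q(P))|\le(4k+2)\delta$ for some function $F$.*

*The same statements hold within the class of finite studies.*

*Proof.* The operations preserve $Q$. Conversely, suppose that $Q(P)=Q(P')$. Choose a constant $c$ valid for both studies, and put $\kappa=(c/2)^{2n}$ and $\varepsilon=\kappa^2/(16n)$. Lemma 3 connects $P$ and $P'$ to two relay studies, which have the same array. Lemma 4 connects these relay studies. The total number of operations is $2(2k+1)+(4k+2)=8k+4$. This proves the first statement, and the second follows.

For the third, the values of $J$ on $\{P:Q(P)=q\}$ have diameter at most $(8k+4)\delta$. Let $F(q)$ be the average of their infimum and supremum.

If $P$ and $P'$ are finite, take each $\nu_j$ uniform. The lower bound in Lemma 1 then shows that every study constructed in Lemmas 3 and 4 is finite. ∎

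One consequence is that an invariant estimand cannot detect the route that an effect follows after its first edge.

**Corollary 2.** *Delete from $G$ any edges that do not leave $T$, in such a way that every mediator child of $T$ retains a directed path to $Y$. For every study $P$, there is a study $P'$ whose kernels ignore the deleted edges and for which $J(P')=J(P)$ for all invariant estimands $J$.*

*Proof.* Make constant the mediators that no longer lie on a path from $T$ to $Y$. Apply Lemma 2 on the remaining graph to realize $Q(P)$, and then apply Theorem 1. ∎

For example, consider the complete graph with two ordered mediators $W$ and $M$. A measure of the path $T\to W\to M\to Y$ should at least vanish when $W$ does not affect $M$. By Corollary 2, the only invariant estimand with this property is identically zero. The argument does not require path effects to sum to the total effect, so allowing a remainder term does not help.

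### 2.5. Identification of counterfactual estimands

Potential outcomes have played no role so far. We now show that they lead to exactly the same class of estimands.

A *structural model* for a study consists of equations $M_j=f_j(X,M_{\mathrm{pa}(j)},\epsilon_j)$ that reproduce its kernels. The errors are independent of each other and of $(X,T)$, which implies the usual cross-world independences. Such a model always exists, because every kernel on a standard Borel space can be generated from a uniform random variable. Put $M_0(s)=s$ and define recursively
$$M_j(s)=f_j\big(X,(M_i(s_i))_{i\in\mathrm{pa}(j)},\epsilon_j\big),\qquad s=(s_i)_{i\in\mathrm{pa}(j)}\in V_j.$$
The vector $\mathbf Y=(M_{k+1}(s))_{s\in V_{k+1}}$ lists an individual's outcomes under every allocation of treatment values to paths.

A *counterfactual estimand* $\Psi$ is any function of the joint distribution of $\mathbf Y$. Examples include path-specific effects, their Shapley averages, quantiles of individual indirect effects, and the probability that a path is active. We call $\Psi$ *identified* if it agrees on any two structural models for the same study.

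**Theorem 3.** *The following three classes coincide:*

1. *the identified counterfactual estimands;*
2. *the invariant estimands;*
3. *the functions of $Q$.*

*Proof.* The last two classes coincide by Theorem 1. If $s$ gives each path the value of $a$ on its first edge, then each mediator occurs with only one argument in the recursion for $M_{k+1}(s)$. By independence of the errors, $M_{k+1}(s)$ has distribution $Q_a$. Hence every function of $Q$ is an identified counterfactual estimand.

It remains to show that an identified $\Psi$ is invariant. It suffices to find, for each operation, models for the two studies with the same distribution of $\mathbf Y$.

For (O1), choose equations for the children of $j$ that use $m_j$ only through $\phi(x,m_j)$. Replacing $f_j$ by $\phi(X,f_j)$ gives a model for the reduced study with the same $\mathbf Y$.

For (O2), generate $Z=f(X,\epsilon')$ and $M_j'=f'(X,Z,M_{\mathrm{pa}(j)},\epsilon'')$ from independent errors, and put $\epsilon_j=(\epsilon',\epsilon'')$. The component $Z$ is then the same in every $M_j(s)$, so counting it as a covariate does not change $\mathbf Y$.

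For (O3), choose mediator equations that ignore $X$, and absorb $X$ into the outcome error. ∎

The proofs in this section also apply to several binary treatments, including treatments given over time. Represent them by parentless vertices assigned by independent fair coins, let paths start at any of them, and let $\mathcal E$ contain all edges leaving them. The argument $t$ becomes the vector of treatments with a direct edge to $Y$, and nothing else changes.

## 3. Extensions of the Characterization

This section addresses two further questions. We first ask how the total effect can be divided among ordered mediators. We then ask which invariant estimands remain identified when some confounders are unmeasured.

### 3.1. Decompositions over ordered mediators

Let $G_k$ be the complete graph with $k$ ordered mediators, and let $\tau$ be any real-valued summary of an outcome distribution. A *decomposition rule* assigns to every study on every $G_k$ real numbers $\Phi_1,\ldots,\Phi_{k+1}$ whose sum is the total effect $\tau(Q_{1,\ldots,1})-\tau(Q_{0,\ldots,0})$. We interpret $\Phi_j$ as the share that leaves the treatment through $M_j$, and $\Phi_{k+1}$ as the direct share.

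**Assumption 2.** The rule has the following properties.

1. (Coding) The shares are unchanged by one-to-one relabeling of a mediator and by (O3).
2. (Null) $\Phi_j=0$ if $K_j$ does not depend on the treatment, or if $j\le k$ and no later kernel depends on $m_j$.
3. (Merging) If two adjacent mediators are combined into one vector, their shares add and the other shares are unchanged.
4. (Omission) If $k\ge2$ and $M_k$ is not recorded, then $\Phi_1,\ldots,\Phi_{k-1}$ are unchanged.

The last two properties formalize the two advantages that Chan et al. (2016, Section 3.1) note for their decomposition. We do not assume invariance under (O2), or under (O1) beyond relabeling. Both will follow.

For $0\le j\le k$, let $Q^j_{tt'}$ be $Q_a$ with $a_1=\cdots=a_j=t'$ and $a_{j+1}=\cdots=a_{k+1}=t$. Then $Q^j=(Q^j_{tt'})_{t,t'}$ is the ordinary mediation formula for the single vector mediator $(M_1,\ldots,M_j)$. When the mean of $Q^j_{tt'}$ exists, we denote it by $\theta^j_{tt'}$.

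**Theorem 4.**

1. *A rule satisfies Assumption 2 if and only if*
$$\Phi_j=F(Q^j)-F(Q^{j-1}),\qquad j=1,\ldots,k,\tag{3.1}$$
*for a single real function $F$ on admissible $2\times2$ arrays such that*
$$F(q)=\begin{cases}0&\text{if }q_{t0}=q_{t1}\text{ for both }t,\\ \tau(q_{11})-\tau(q_{00})&\text{if }q_{0t'}=q_{1t'}\text{ for both }t'.\end{cases}\tag{3.2}$$

2. *Suppose in addition that the outcome space is $[0,1]$, that $\tau$ is the mean, and that $\Phi_j=\mathbb E[w_j(X,T,M_1,\ldots,M_k)Y]$ for integrable weights determined by the distribution of $(X,T,M_1,\ldots,M_k)$. Then there is a constant $\lambda\in\mathbb R$, common to all studies and all $k$, such that*
$$\Phi_j=\lambda\,(\theta^{j-1}_{10}-\theta^{j}_{10})+(1-\lambda)\,(\theta^{j}_{01}-\theta^{j-1}_{01}),\qquad j=1,\ldots,k.\tag{3.3}$$

*Proof.* Write $I(M)$ for the share of $M$ when it is the only recorded mediator. Omission and merging give
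$$\Phi_1+\cdots+\Phi_j=I\big((M_1,\ldots,M_j)\big).\tag{3.4}$$
We show that $I$ is a function of $Q$.

Take a study with one mediator, and let $\eta$ be Bernoulli$(\varepsilon)$ with $0<\varepsilon\le c^2/8$. Lemma 1 gives a kernel $\tilde K$ with $K_1(\cdot\mid x,t)=\mathbb E\,\tilde K(\cdot\mid x,t+\eta)$. Generate
$$B=T+\eta,\qquad M\sim\tilde K(\cdot\mid X,B),\qquad Y\sim K_2(\cdot\mid X,T,M).$$
Then $(X,T,M,Y)$ has its original distribution. Both orders of $M$ and $B$ define studies on $G_2$. In particular, each value of $B$ has probability at least $\varepsilon c^2/2$ given $(X,T,M)$.

In the order $(M,B)$, the outcome kernel ignores $B$, so the second share is zero and $I((M,B))=I(M)$. In the order $(B,M)$, the kernel of $M$ ignores $T$, so $I((B,M))=I(B)$. The two merged mediators differ by a relabeling, and hence $I(M)=I(B)$.

When only $B$ is recorded, (O3) gives a relay study with $\mathbb E\,h(t,t'+\eta)=Q^1_{tt'}$. By Lemma 1, this relay study is determined by $Q$ and $\varepsilon$. For any two studies with the same $Q$ we can use a common $\varepsilon$, so $I=F\circ Q$ for some $F$. By Lemma 2, $F$ is defined on all admissible arrays.

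In the first case of (3.2), $h(t,b)$ does not depend on $b$. In the second, it does not depend on $t$. The null property thus gives (3.2). Since $F(Q^0)=0$, equation (3.4) gives (3.1).

Conversely, (3.1) has the coding, merging and omission properties, because $Q^j$ is invariant and depends only on the distribution of $(X,T,M_1,\ldots,M_j,Y)$. Under either null condition for a mediator $j$, $Q_a$ does not depend on $a_j$, so $Q^j=Q^{j-1}$. If $K_{k+1}$ ignores the treatment, then $F(Q^k)$ is the total effect by (3.2), and $\Phi_{k+1}=0$.

For the second statement, consider the one-mediator relay studies with a fixed $\varepsilon$. They all have the same weights. Thus $I$ is linear in the four means of $h$, and $F(q)=\ell_\varepsilon(\theta)$ for a linear form $\ell_\varepsilon$ in the four means $\theta$ of $q$. Given any two noise levels, all Bernoulli arrays with means close enough to $1/2$ arise at both. The corresponding linear forms agree on an open set and are therefore equal. By Lemma 2, their common value $\ell(\theta)$ equals $F(q)$ for every admissible $q$.

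The first condition in (3.2) forces $\ell(\theta)=\lambda(\theta_{11}-\theta_{10})+\lambda'(\theta_{01}-\theta_{00})$. The second forces $\lambda+\lambda'=1$. Since $\theta^j_{11}$ and $\theta^j_{00}$ do not depend on $j$, equation (3.3) follows. ∎

The choice $\lambda=1$ gives the decomposition of Chan et al. (2016), and $\lambda=0$ gives its mirror image based on pure indirect effects. The means in (3.3) are those targeted by their calibration weights, applied to the first $j$ mediators for each $j$. No other quantity needs to be estimated for any weighting rule that satisfies Assumption 2.

Sequential reweighting is also standard in economics (DiNardo, Fortin and Lemieux, 1996), where its dependence on the order of the variables is a long-standing concern (Fortin, Lemieux and Firpo, 2011). The next result shows that no rule satisfying Assumption 2, linear or not, avoids this dependence, even when neither mediator affects the other.

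**Corollary 5.** *Let $q^0$ and $q^1$ be comparable distributions. There is a study with these outcome distributions in its two arms, and with two binary mediators independent given $T$, in which every rule satisfying Assumption 2 assigns zero to whichever mediator is listed first and the entire total effect to the other.*

*Proof.* Apply Lemma 2 to $G_2$ with the edge between the mediators deleted, and to the array $Q_a=q^{\mathrm{maj}(a_1,a_2,a_3)}$, where maj denotes the majority value. In either order, $Q^1_{tt'}=q^t$ and $Q^2_{tt'}=q^{t'}$. By (3.2), $F(Q^1)=0$ and $F(Q^2)=\tau(q^1)-\tau(q^0)$. ∎

### 3.2. Unmeasured confounding

We return to a general graph and restrict attention to finite studies. Specify a set of bidirected edges among the mediators and the outcome. Its connected components, including isolated vertices, are called *districts*. A *confounded study* has covariates $(X,(U_e)_e)$ with mutually independent components. There is one unobserved $U_e$ for each bidirected edge, and it enters only the kernels of the two endpoints.

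An *experiment* fixes $T$ and any subset of the mediators, and reveals the joint distribution of the remaining observed variables. An estimand is *experimentally identified* if it agrees on any two confounded studies that give the same results in all experiments. Let $\mathcal A^*$ be the set of assignments that give a common value to the children of $T$ within each district. The following theorem extends the recanting district criterion of Shpitser (2013) from path-specific effects to all invariant estimands.

**Theorem 6.** *An invariant estimand on finite studies is experimentally identified if and only if it is a function of $(Q_a)_{a\in\mathcal A^*}$.*

*Proof.* Sufficiency follows from the usual district factorization. For a district $D$, put
$$L_D(x,m;t)=\mathbb E_U\prod_{j\in D}K_j(m_j\mid x,U,m_{\mathrm{pa}(j)}),\qquad m_0=t.$$
This is the probability of $m_D$ given $X=x$ in the experiment that fixes $T$ and all mediators outside $D$. Different districts use disjoint sets of the independent variables $U_e$. Hence, for $a\in\mathcal A^*$,
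$$Q_a(m_{k+1})=\sum_{x,m_1,\ldots,m_k}\Pr(X=x)\prod_DL_D(x,m;a_D),$$
where $a_D$ is the common value on $D$, chosen arbitrarily if $D$ contains no child of $T$.

For necessity, write $J=F\circ Q$ by Theorem 1. Let $i\ne j$ be children of $T$ joined by a bidirected path $i=v_0,\ldots,v_r=j$. Let $q$ and $q'$ be arrays of strictly positive distributions with $q_a=q'_a$ whenever $a_i=a_j$. We construct two confounded studies, indexed by $\gamma\in\{0,1\}$, whose arrays are $q$ and $q'$.

Place independent fair bits $U_1,\ldots,U_r$ on the edges of the path, and let all other covariates be constant. Every child of $T$ generates a copy of $T$. In addition, the vertices $v_0,\ldots,v_r$ generate the respective check bits
$$U_1+\gamma T,\quad U_1+U_2,\quad\ldots,\quad U_{r-1}+U_r,\quad U_r+\gamma T.$$
Each mediator consists of the bits it generates and copies of all bits held by its mediator parents, with every bit flipped independently with probability $\varepsilon$. Any bits generated at the outcome vertex remain internal to it. The outcome reads one designated copy of each generated bit and is drawn from $g(d,p)$, where $d$ is the vector of treatment copies and $p$ is the sum of the check bits.

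Under the assignment $a$, the pair $(d,p)$ equals $(a,\gamma(a_i+a_j))$ plus noise whose distribution involves neither $a$ nor $\gamma$. For small $\varepsilon$, Lemma 1 gives a strictly positive $g$ whose average over this noise is $q_a$ at $(a,0)$ and $q'_a$ at $(a,1)$. The two studies therefore have arrays $q$ and $q'$.

In any experiment with $T=t$, replacing every $U_s$ by $U_s+t$ preserves their joint distribution and turns the kernels for $\gamma=1$ into those for $\gamma=0$. No experiment distinguishes the studies, so $F(q)=F(q')$.

Every $a\notin\mathcal A^*$ has $a_i\ne a_j$ for some pair of the above kind. We can thus change the entries outside $\mathcal A^*$ one at a time without changing $F$. ∎

## 4. Applications

We illustrate the results on the complete graph with two ordered mediators $W$ and $M$ and a bounded outcome. The first application concerns a widely used estimand, and the second concerns a published empirical disagreement.

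### 4.1. Interventional effects

Let $\mu(x,t,w,m)$ be the outcome regression, and let $\Gamma_t(\cdot\mid x)$ be the distribution of $M$ given $T=t$ and $X=x$. The interventional indirect effect through $M$ (VanderWeele, Vansteelandt and Robins, 2014) is
$$\mathbb E\iint\mu(X,1,w,m)\,K_1(dw\mid X,1)\,(\Gamma_1-\Gamma_0)(dm\mid X).$$
It is unchanged by (O1) and (O3), but it can change drastically under (O2).

To see this, consider a study without covariates. Let $Z$ be a fair bit and let $N_1,N_2$ be Bernoulli$(0.1)$, independent of each other and of $T$. With addition modulo 2, put
$$D=Z+T+N_1,\qquad W=(Z,D),\qquad M=D+N_2,\qquad Y=Z+M.$$
The total effect is $0.82-0.18=0.64$. Since $M$ is independent of $T$, the interventional indirect effect is zero. If $Z$ is instead listed as a covariate, the same formula gives $0.64$. Reclassifying one variable that is independent of the treatment thus moves the proportion mediated from 0% to 100%.

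None of the three operations can be dropped from Theorem 1. The example above shows this for (O2). The conditional mutual information between $T$ and $W$ given $X$ is unchanged by (O2) and (O3), but it can vary among studies with the same constant outcome. The residual variance $\mathbb E\,\mathrm{Var}(Y\mid X,T,W,M)$ is unchanged by (O1) and (O2), but it can change under (O3).

### 4.2. An immigration framing experiment

Brader, Valentino and Suhay (2008) concluded that anxiety ($M$) transmits the effect of news framing on opinions about immigration. Chan et al. (2016) allowed perceived harm ($W$) to affect anxiety. They estimated a total effect of 0.430, with shares of 0.115 for perceived harm and 0.049 for anxiety, and suggested that anxiety has a secondary role.

Theorem 4 supports their choice of estimands. Given the order of the mediators, the only other weighting rules that satisfy Assumption 2 are the mixtures in (3.3).

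Corollary 2 limits the conclusion that can be drawn from them. There is a study with the same shares in which perceived harm has no effect on anxiety. There is also one in which perceived harm acts only through anxiety, so that anxiety carries the entire mediated effect, estimated at 0.164. Every invariant estimand takes the same value in these two studies. Choosing between the two accounts therefore requires information beyond such estimands, for example restrictions on the structural equations or the bounds of Levis and Bonvini (2026).

## 5. Concluding remarks

We have shown that invariance under three operations on the data and identification from path-specific potential outcomes select the same estimands, namely the functions of the edge g-formula. For ordered mediators, consistency under merging and omission narrows the choice further, to one constant among weighting rules. The edge g-formula also identifies the effects of hypothetical treatment components (Robins, Richardson and Shpitser, 2022), so that interventionist approach loses no invariant estimand.

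The results have three limits. First, they determine which formula to use, while its interpretation in terms of individual effects still requires causal assumptions. Second, they concern definitions that apply across mediator spaces, and more may be identified when the spaces are fixed or the equations are restricted. Third, our proofs use bounded density ratios. We do not know whether Theorem 1 holds when Assumption 1 is weakened to mutual absolute continuity.
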